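# WHAT GROUPED ROLLOUTS CAN TELL: MARTINGALE INEQUALITIES GIVE THE MINIMAX RATES OF DECOMPOSED CRITICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Critics in language-model reinforcement learning are trained on terminal rewards but used along entire trajectories. A recent proposal splits the critic into a prompt prior, read from a group of rollouts, and learned history evidence. We determine how accurate such a critic can be, for every seminorm of its errors along a rollout. Let $\kappa$ be the best constant in the martingale inequality $\mathbb E\|M\|^2\le\kappa\,\mathbb EM_H^2$. Suppose there are $n$ groups of $G\ge2$ rollouts, $C$ reward levels, arbitrary prompt priors, and a class of $m$ critics containing the evidence. Then the minimax squared error, capped at $\kappa$, is

$$\Theta\Big(\kappa\,\min\Big\{1,\ \frac{\log m}{nG}+\frac CG\Big\}\Big).$$

The horizon $H$ enters only through $\kappa$. Accuracy at the worst prefix of a rollout costs nothing in $H$, although per-state cross-entropy training can lose a factor $H$. Accuracy of credit under the worst segmentation costs a factor of order $\log\log H$. The term $C/G$ disappears for values conditioned on the group's reward counts, which for binary rewards preserve the ranking of actions. Finally, when the policy changes during training, only changes *within* reward classes make the critic stale.

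## 1 INTRODUCTION

Reinforcement learning for large language models often provides one reward after thousands of decisions. A critic spreads that reward over the trajectory, and different uses need different kinds of accuracy. Abandoning an unpromising rollout requires a good value at whichever prefix triggers the decision. Crediting a reasoning step requires a good value difference across a segment, whose boundaries may be chosen afterwards. Generalized Advantage Estimation (GAE; Schulman et al., 2016) requires good discounted sums of differences. A small average error per state does not control these quantities uniformly in the horizon.

Group-Anchored Value Estimation (GAVE; Anonymous, 2027) uses the fact that several rollouts are sampled for each prompt. Conditioning on their reward counts removes the prompt's difficulty from the prediction problem, so the critic only has to learn a likelihood ratio, called the evidence. Its analysis bounds the value error at one state in terms of an assumed evidence error. It does not bound the error of the learned evidence, and it leaves the case of more than two reward levels open. This leads to the question: *how much can grouped terminal rewards reveal about the values along a trajectory?*

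We answer it up to universal constants. For any seminorm, the error of the best critic is as large as that of the worst martingale with variance $\log m/(nG)+C/G$. An error criterion therefore has a horizon-free rate if and only if it satisfies a horizon-free martingale inequality.

The upper bound is attained by a **critic tournament**, which turns the martingale inequality into a rule for betting on the disagreement between two critics. It needs no model of the priors or dynamics, no Bellman completeness and no branching rollouts. It also tolerates a changing policy. Along exact KL-regularized policy improvement in a deterministic environment, its cumulative error is bounded independently of the length of the run.

## 2 PRELIMINARIES

### 2.1 Grouped Rollouts and Evidence

A rollout from prompt $x$ visits states $s_0=x,s_1,\dots,s_H$ in a countable set and then receives a reward $R\in\{r_0,\dots,r_{C-1}\}\subset[0,1]$. Each state records the whole history, including actions. Shorter rollouts are padded, and the environment may be stochastic. The value is $V_t=\mathbb E[R\mid s_t]$.

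Let $p_c(x)=P(R=r_c\mid x)$ be the prompt prior, and let $\mu_c(\cdot\mid x)$ be the law of the states given $R=r_c$. The *evidence* is $\Delta_c(s_t)=\log\mu_c(s_t\mid x)$, up to a finite term that does not depend on $c$. Levels with zero prior are ignored.

A group consists of $G$ independent rollouts from one prompt, with reward counts $K=(K_c)$. A *critic* is a map $f$ from states to $[-\infty,\infty)^C$. Along a rollout of the group it predicts

$$W^f_t=\frac{\sum_c r_cK_c\,e^{f_c(s_t)}}{\sum_cK_c\,e^{f_c(s_t)}},\qquad 1\le t\le H, \tag{1}$$

with $0/0=0$. Every value path is extended by $R$ at time $H+1$. Two critics are *within $\rho$* if they equal $-\infty$ at the same places and differ by at most $\rho$ elsewhere.

### 2.2 Errors Along a Trajectory

The difference of two value paths is a vector $e\in\mathbb R^H$, and we set $e_0=e_{H+1}=0$. Fix any nonzero seminorm $\|\cdot\|$ on $\mathbb R^H$. Its *martingale constant* is

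$$\kappa=\sup_M\frac{\mathbb E\|(M_1,\dots,M_H)\|^2}{\mathbb EM_H^2}, \tag{2}$$

where $M$ ranges over nonzero, finitely valued martingales with $M_0=0$. Our loss is

$$\ell(e)=\min\{\|e\|^2,\kappa\}.$$

The cap is at the scale of a useless critic, since predicting $V_0$ at every step has expected squared error at most $\kappa/4$. Note that $\ell(e+e')\le2\ell(e)+2\ell(e')$.

We write $h^2(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

## 3 METHOD

Section 3.1 identifies a value target that does not depend on the prompt prior. Section 3.2 builds the tournament. Sections 3.3 and 3.4 give its minimax rate and its behavior under a changing policy.

### 3.1 In-Group Values

Given $x$ and $K$, a rollout has reward $r_c$ with probability $K_c/G$. Given its reward, its states are independent of $K$. Bayes' rule therefore gives

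$$W_t:=W^\Delta_t=\mathbb E[R\mid s_t,K].$$

This is the content of Propositions 1 and 3 of Anonymous (2027). We call $W$ the *in-group value* and put $W_0=\sum_cr_cK_c/G$. Whatever the prior, $W$ is a martingale that ends at $R$.

The counts include the rollout's own reward. For binary rewards, this only rescales the advantages at each state.

**Proposition 1** (In-group advantages). *Let $R\in\{0,1\}$, $p=P(R=1\mid x)\in(0,1)$ and $G\ge2$. Let $A$ be the true advantage function. There are weights $\omega(s_t)\in(0,1]$, with $\omega(s_t)\ge1-1/(Gp(1-p))$, such that for every action $a_t$ and every $\lambda\in[0,1]$,*

$$\mathbb E\Big[\sum_{l=0}^{H-t}\lambda^l(W_{t+l+1}-W_{t+l})\,\Big|\,s_t,a_t\Big]=\omega(s_t)\,A(s_t,a_t).$$

Appendix A.1 has the proof. Even at $G=2$, in-group values rank actions exactly as true values do.

### 3.2 From Martingale Inequalities to a Tournament

We first convert the probabilistic inequality (2) into one that holds on every path, with coefficients controlled by the error seen so far.

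**Proposition 2** (Self-bounding bets). *For $1\le t\le H$ there are odd functions $b_t$ and even functions $\Phi_t$ of $(e_1,\dots,e_t)$, with $0\le\Phi_1\le\dots\le\Phi_H=:\Phi\le1$, such that for all $e\in[-1,1]^H$,*

$$\frac{\ell(e)}\kappa\le\Phi(e)\le\sum_{t=1}^Hb_t(e)\,(e_{t+1}-e_t),\qquad |b_t(e)|\le40\sqrt{\Phi_t(e)}. \tag{3}$$

See Appendix A.2. For $\|e\|=\max_t|e_t|$, an explicit choice is $\Phi_t=\max_{u\le t}e_u^2$ and $b_t=2\max_{u\le t}e_u^--2\max_{u\le t}e_u^+$.

Fix $\eta=1/30000$ and $\zeta=10^{-6}$. For value paths $v,w$ in $[0,1]$, define

$$T(v,w)=\sum_{t=1}^Hb_t(w-v)\big[(v_{t+1}-v_t)+(w_{t+1}-w_t)\big],\qquad S(v,w)=\operatorname{clip}\big(\eta T(v,w),-\tfrac12,\tfrac12\big).$$

The score $S$ is antisymmetric. If $v$ is a martingale, then $T$ is at least $\Phi(w-v)$ plus centered noise. That noise has variance $O(\mathbb E\Phi)$ for every $H$, because the remaining variance of a value process never exceeds $1/4$. The next result makes this robust.

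**Proposition 3** (Comparing two critics). *Let $P,Q$ be laws of $(K,s_H,R)$. Let $u_t,v_t,w_t\in[0,1]$ be functions of $(K,s_t)$. Suppose that $u_t=\mathbb E_P[R\mid K,s_t]$ holds $P$-almost surely, and that $\sum_{t=1}^H|(v_{t+1}-v_t)-(u_{t+1}-u_t)|\le\delta$ everywhere. Then*

$$\mathbb E_Q\,\frac{e^{\zeta\Phi(w-v)}}{1+S(v,w)}\le1+34h^2(P,Q)+\delta^2. \tag{4}$$

*If also $w_t=\mathbb E_Q[R\mid K,s_t]$, then*

$$2\zeta\,\mathbb E_Q\Phi(w-v)\le34h^2(P,Q)+\delta^2. \tag{5}$$

See Appendix A.3. Given a finite class $\mathcal F$ and a batch of $N=nG$ rollouts indexed by $i$, the tournament returns

$$\widehat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}\Gamma(f,g),\qquad\Gamma(f,g)=\sum_{i=1}^N\Big[\zeta\Phi\big(W^{g,i}-W^{f,i}\big)-S\big(W^{f,i},W^{g,i}\big)\Big]. \tag{6}$$

Here $W^{f,i}$ is the path (1) on rollout $i$. Only observed states and rewards are used.

### 3.3 The Minimax Rate

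An estimator is given $n$ prompts, one independent group for each, and a class of at most $m$ critics that contains the evidence. The policy, environment and priors are otherwise arbitrary and unknown. The estimator may use the whole batch in any way, and it outputs a path for each rollout. Its risk is the expected loss $\ell$, averaged over the $N$ rollouts.

Take $r_c=c/(C-1)$. Let $\mathfrak R_W$ and $\mathfrak R_V$ be the minimax risks for the targets $W$ and $V$, for the hardest class of at most $m$ critics.

**Theorem 1** (Minimax rates). *For every nonzero seminorm, all $H,n\ge1$ and all $G,C,m\ge2$,*

$$\mathfrak R_W\asymp\kappa\min\Big\{1,\frac{\log m}{nG}\Big\},\qquad\mathfrak R_V\asymp\kappa\min\Big\{1,\frac{\log m}{nG}+\frac CG\Big\}.$$

*The paths $W^{\widehat f}$ attain both upper bounds, for any reward levels in $[0,1]$. They still do so if $\mathcal F$ only contains a critic within $1/(H\sqrt N)$ of the evidence.*

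Appendices A.4 and A.5 prove the upper and lower bounds.

For in-group values, only the total number of rollouts matters, so pairs are as good as large groups. For true values, unknown priors cost $\kappa C/G$ even when the evidence is known exactly. This gives the optimal reconstruction error for discrete rewards, the setting left open in Appendix D of Anonymous (2027).

The last sentence of the theorem covers infinite classes through nets. For a critic that is $L$-Lipschitz in $d$ parameters from a unit ball, $\log m$ becomes $O(d\log(2+LNH))$.

### 3.4 Stability Under a Changing Policy

Now let a prompt $x_j$ and a policy $\pi_j$ be chosen at round $j$, using everything observed earlier. The learner then draws $f_j$ from a distribution $\nu_j$ on $\mathcal F$, and a group is sampled from $\pi_j$. Starting from the uniform distribution, the learner updates

$$\nu_{j+1}(f)=\nu_j(f)\Big(1+\sum_g\nu_j(g)\,\bar S_j(f,g)\Big), \tag{7}$$

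where $\bar S_j(f,g)$ is the group average of $S(W^f,W^g)$. Antisymmetry keeps the total mass equal to one.

Fix a reference policy $\pi_0$ under which all reward levels have positive probability. Measure the change of policy within reward classes by

$$D_j=\sum_cp_c^{\pi_j}(x_j)\;h^2\big(\mu_c^{\pi_j}(\cdot\mid x_j),\,\mu_c^{\pi_0}(\cdot\mid x_j)\big).$$

**Theorem 2** (Cumulative error). *Suppose $|\mathcal F|=m$ and some critic in $\mathcal F$ is within $\rho$ of the evidence of $\pi_0$. Let $W^{\pi_j}$ be the in-group value of $\pi_j$, and evaluate round $j$ on its first rollout. Then*

$$\sum_{j=1}^n\mathbb E\,\ell\big(W^{f_j}-W^{\pi_j}\big)\lesssim\kappa\Big(\log m+\sum_{j=1}^n\mathbb ED_j+nH^2\rho^2\Big).$$

See Appendix A.6. Changes in success rates incur no penalty.

In particular, suppose that transitions and rewards are deterministic and that $\pi_j(\tau\mid x)\propto\pi_0(\tau\mid x)\,e^{\beta_j(x,R(x,\tau))}$ for arbitrary functions $\beta_j$. KL-regularized optima have this form (see Rafailov et al., 2023). So do exact mirror-ascent iterates whose advantages depend only on the prompt and reward. Conditioning on $R$ cancels the exponential factor, so $D_j=0$. If $\mathcal F$ contains the evidence of the initial policy alone, the cumulative error over the whole run is $O(\kappa\log m)$.

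With a fixed policy and i.i.d. prompts, the theorem also gives risk $O(\kappa\log m/n)$ on fresh prompts for a uniformly chosen $f_j$.

## 4 CONSEQUENCES

### 4.1 Rates for Specific Uses of a Critic

Theorem 1 reduces each statistical question to computing $\kappa$.

**Corollary 1** (Cost of the horizon). *For $H\ge16$, the martingale constants are as follows.*

| Quantity to be estimated | Squared seminorm | $\kappa$ |
|---|---|---|
| Value at the worst prefix | $\max_te_t^2$ | $\Theta(1)$ |
| Credit under the worst segmentation | $\max_{0=t_0<\dots<t_k=H+1}\sum_j(e_{t_{j+1}}-e_{t_j})^2$ | $\Theta(\log\log H)$ |
| All GAE advantages | $\sum_{t=0}^H\big(\sum_{l=0}^{H-t}\lambda^l(e_{t+l+1}-e_{t+l})\big)^2$ | $\Theta(\min\{H,\frac1{1-\lambda}\})$ |
| All values | $\sum_te_t^2$ | $H$ |
| Total absolute credit | $\big(\sum_{t=0}^H\lvert e_{t+1}-e_t\rvert\big)^2$ | $\Theta(H)$ |

See Appendix A.7. In the first two rows, the prefix or segmentation may be chosen after seeing the rollout, its reward and the learned critic. The cap in $\ell$ is inactive in the first and fourth rows.

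These guarantees do not follow from bounds on average value error and total one-step credit error. A tent-shaped $e$ of width $\sqrt H$ and height $\varepsilon^{1/2}H^{1/4}$ has both $H^{-1}\sum_t e_t^2$ and $\sum_t(e_{t+1}-e_t)^2$ of order $\varepsilon$. Its squared error at the worst prefix is $\varepsilon\sqrt H$.

### 4.2 Comparison with Per-State Training

GAVE minimizes the binary cross-entropy between $W^f_t$ and $R$, averaged over states. This objective can miss the optimal rate by a full factor of the horizon.

**Proposition 4** (Per-state training). *For all $H$ and $n$, there is a task with $G=C=m=2$ and $\Delta\in\mathcal F$ on which the cross-entropy minimizer has worst-prefix risk $\gtrsim\min\{1,H/n\}$ for the target $W$. The tournament has risk $O(1/n)$.*

See Appendix A.8.

## 5 RELATED WORK

**Credit assignment with groups.** The decomposition into prior and evidence, and the formula for $\mathbb E[R\mid s_t,K]$, are due to Anonymous (2027). Removing a nuisance parameter by conditioning on a count goes back to Rasch (1960). Outcome-conditioned likelihood ratios appear in Harutyunyan et al. (2019). VinePPO obtains values by branching (Kazemnejad et al., 2025), and Venkatraman et al. (2026) combine group baselines with critics. Jia et al. (2025) show that outcome supervision matches process supervision up to polynomial factors in the horizon.

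**Statistical theory of value learning.** Minimax results are known for particular norms and classes, such as tabular $\ell_\infty$ error (Pananjady & Wainwright, 2019) and kernel $L^2$ error (Duan et al., 2021). The closest in spirit is Cheikhi & Russo (2023). They show, asymptotically and for tabular chains, that temporal-difference estimates of value differences depend on a trajectory crossing time in place of the horizon. Maystre et al. (2025) adapt their analysis to sequence classifiers. Ollivier (2018) relates temporal-difference learning to a norm on increments, and Jia & Zhou (2022) treat policy evaluation through martingale orthogonality conditions. Theorem 1 is nonasymptotic and covers every seminorm, general classes and trajectories that never cross.

**Martingale inequalities and testing.** Proposition 2 uses the method of Burkholder (1984). Pathwise forms of martingale inequalities were developed by Acciaio et al. (2013) and Beiglböck & Nutz (2014). Rakhlin & Sridharan (2017) and Foster et al. (2018) connected them to online regret. Here the inequality is applied inside each sample, and the bound on the bets in (3) turns it into a fast estimation rate. Estimation by robust pairwise tests follows Le Cam and Birgé, and (6) is modeled on $\rho$-estimation (Baraud et al., 2017). The lower bound combines Assouad's method with the extrapolation techniques of Burkholder & Gundy (1970) and Davis (1970).

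## 6 CONCLUSION

The minimax error of a decomposed critic is the product of two factors. One is a martingale constant determined by how the critic will be used. The other counts the unknowns: $\log m$ for the evidence, shared across all rollouts, and $C$ for the prior, shared within one group.

The results are statistical. The tournament compares all pairs of critics, depends on the chosen seminorm, and has large constants. The loss is capped, and optimality is in the worst case over classes of a given size. We prove no convergence guarantee for the actor. An efficient algorithm with the same rates for neural critics remains open.

## A PROOFS

Auxiliary martingales, denoted $M$, are finitely valued and start at zero. The path $e$ stopped at time $t$ is $e^t=(e_{\min(u,t)})_{u\le H}$. A martingale with a single fair $\pm1$ jump at time $t$ shows that $\|\mathbf 1_{\ge t}\|\le\sqrt\kappa$. Hence every path satisfies

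$$\|e\|\le\sqrt\kappa\sum_{t=1}^H|e_t-e_{t-1}|. \tag{8}$$

### A.1 Proof of Proposition 1

*Proof.* The terms with $l\ge1$ have conditional mean zero, since $W$ is a martingale and $s_{t+1}$ records $a_t$. Write $V=V_t$ and $Q=\mathbb E[R\mid s_t,a_t]$. Then $\mathbb E[W_{t+1}\mid s_t,a_t]=Q$. If $V\in\{0,1\}$, both sides vanish and we take $\omega=1$.

Otherwise, let $K$ denote the number of successes. Put $\alpha_k=P(K=k\mid x,R=1)$, $\beta_k=P(K=k\mid x,R=0)$ and $z_k=V\alpha_k+(1-V)\beta_k$. On $\{K=k\}$ we have $W_t=V\alpha_k/z_k$. Also,

$$P(K=k\mid s_t,a_t)=z_k+(Q-V)(\alpha_k-\beta_k).$$

Thus $\mathbb E[W_{t+1}-W_t\mid s_t,a_t]=\omega(Q-V)$, where

$$\omega=1-\sum_k(\alpha_k-\beta_k)\frac{V\alpha_k}{z_k}=\sum_k\frac{\alpha_k\beta_k}{z_k}=1-\sum_k\frac{V(1-V)(\alpha_k-\beta_k)^2}{z_k}.$$

The last two equalities use $\sum_k\alpha_k=\sum_k\beta_k=1$. They show that $0<\omega\le1$.

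Let $\gamma_k=P(K=k\mid x)\le\alpha_k+\beta_k$. Then $z_k\ge V(1-V)\gamma_k$ and $\alpha_k-\beta_k=\gamma_k(k/G-p)/(p(1-p))$. Therefore

$$1-\omega\le\frac{\operatorname{Var}(K/G)}{p^2(1-p)^2}=\frac1{Gp(1-p)}.\qquad\square$$

### A.2 Proof of Proposition 2

*Proof.* Rescale so that $\kappa=1$. Define the norm $\|e\|_*=\max_{t\le H}\max\{\|e^t\|,|e_t|\}$, and let $N_t=\|e^t\|_*$. The sequence $N_t$ is nondecreasing, with $N_0=0$ and $N_t\ge|e_t|$. For a martingale $M$, the process $\|M^t\|$ is a submartingale. Doob's inequality gives

$$\mathbb E\|M\|_*^2\le4\,\mathbb E\|M\|^2+4\,\mathbb EM_H^2\le8\,\mathbb EM_H^2.$$

Define

$$U_t(e_1,\dots,e_t)=\sup_M\mathbb E\big[\|e^t+M\|_*^2-16(e_t+M_H)^2\big],$$

where $M$ ranges over martingales that vanish through time $t$. Taking $M=0$ gives a lower bound. The inequality $\|e^t+M\|_*^2\le2N_t^2+2\|M\|_*^2$ gives an upper bound. Together,

$$N_t^2-16e_t^2\le U_t\le2N_t^2-16e_t^2. \tag{9}$$

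In particular, $U_0=0$.

For $t<H$, put $F(z)=U_{t+1}(e_1,\dots,e_t,e_t+z)-U_t(e_1,\dots,e_t)$. Concatenating martingales shows that $\mathbb EF(Z)\le0$ for every finitely valued centered $Z$. Applying this to two-point laws gives $F(z)/z\le F(z')/z'$ whenever $z'<0<z$. Hence $g_t=\sup_{z>0}F(z)/z$ is finite, and $F(z)\le g_tz$ for all $z$.

By (9), $F(z)\ge-N_t^2-32e_tz-16z^2$. So the quadratic $16z^2+(g_t+32e_t)z+N_t^2$ is nonnegative. Its discriminant gives $|g_t+32e_t|\le8N_t$, and therefore $|g_t|\le40N_t$.

Set $\Phi_t=\min\{1,N_t^2\}$, so that $\Phi\ge\ell$. Let $\tau$ be the first time that $N_t\ge1$, or $H$ if there is none. Put $\tilde b_t=g_t$ for $t<\tau$, and $\tilde b_t=-16e_\tau$ for $\tau\le t\le H$. Since $e_{H+1}=0$,

$$\sum_{t=0}^H\tilde b_t(e_{t+1}-e_t)\ge U_\tau+16e_\tau^2\ge N_\tau^2\ge\Phi(e).$$

We have $|\tilde b_t|\le40\sqrt{\Phi_t}$. Before $\tau$ this holds because $N_t<1$, and afterwards because $|e_\tau|\le\min\{1,N_t\}$.

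Finally, let $b_t(e)=(\tilde b_t(e)-\tilde b_t(-e))/2$. These functions are odd, $b_0=0$, and both inequalities are preserved because each $\Phi_t$ is even. $\square$

### A.3 Proof of Proposition 3

*Proof.* Put $e=w-v$, $\varphi=\mathbb E_P\Phi(e)$ and $Z=\sum_{t=1}^Hb_t(e)(u_{t+1}-u_t)$. Then $\mathbb E_PZ=0$. With $\Phi_0=0$, orthogonality of martingale increments gives

$$\mathbb E_PZ^2\le1600\,\mathbb E_P\sum_t\Phi_t(u_{t+1}-u_t)^2=1600\sum_{j=1}^H\mathbb E_P\big[(\Phi_j-\Phi_{j-1})\operatorname{Var}_P(R\mid K,s_j)\big]\le400\varphi.$$

By (3),

$$T(v,w)=2\sum_tb_t(v_{t+1}-v_t)+\sum_tb_t(e_{t+1}-e_t)\ge2Z-80\delta\sqrt\Phi+\Phi\ge2Z+\tfrac12\Phi-3200\delta^2.$$

Let $Y=\eta(2Z+\Phi/2)$. Then $\mathbb E_PY=\eta\varphi/2$ and $\mathbb E_PY^2\le3201\eta^2\varphi$.

The function $\chi(y)=1/(1+\operatorname{clip}(y,-\frac12,\frac12))$ is nonincreasing, $4$-Lipschitz and at most $2$. It also satisfies $\chi(y)\le1-y+2y^2$ for all real $y$. Using $e^{\zeta\Phi}\le1+2\zeta\Phi$ and $12800\eta\le1$, we obtain

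$$\frac{e^{\zeta\Phi}}{1+S(v,w)}\le1+X+\delta^2,\qquad X:=\chi(Y)-1+4\zeta\Phi\le2.$$

For the chosen $\eta$ and $\zeta$,

$$\mathbb E_PX\le\big(-\tfrac\eta2+6402\eta^2+4\zeta\big)\varphi\le-\tfrac\eta8\varphi,\qquad\mathbb E_PX^2\le32\,\mathbb E_PY^2+32\zeta^2\varphi\le4\eta\varphi.$$

So $\mathbb E_PX\le-\mathbb E_PX^2/32$. Write $h=h(P,Q)$. The identity $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ and Cauchy–Schwarz give

$$\mathbb E_QX\le-\tfrac1{32}\mathbb E_PX^2+2h\sqrt{\mathbb E_PX^2}+2h^2\le34h^2.$$

This proves (4). By Jensen's inequality, (4) implies

$$\mathbb E_Q\log(1+S(v,w))\ge\zeta\,\mathbb E_Q\Phi-34h^2-\delta^2. \tag{10}$$

If $w$ is the value process under $Q$, apply (10) with $v$ and $w$ exchanged, $P=Q$ and $\delta=0$. This gives $\mathbb E_Q\log(1-S(v,w))\ge\zeta\,\mathbb E_Q\Phi$. Adding the two inequalities and using $\log(1-S^2)\le0$ proves (5). $\square$

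### A.4 Proof of Theorem 1: Upper Bounds

*Proof.* Let $f^\circ\in\mathcal F$ be within $\rho$ of $\Delta$. The derivative of (1) in a direction bounded by $\rho$ is a covariance between that direction and the reward. It is therefore at most $\rho/2$ in absolute value, and $|W^{f^\circ}_t-W_t|\le\rho/2$. Proposition 3 thus applies with $u=W$, $v=W^{f^\circ}$ and $\delta=H\rho$. By (8), we also have $\ell(W^{f^\circ}-W)\le\kappa H^2\rho^2$.

Fix $g\in\mathcal F$, and let $X_i$ be the exponential of the $i$-th summand of $\Gamma(f^\circ,g)$. Take $P=Q$ to be the law of a rollout given its group's counts. Since $e^{-S}\le1/(1+S)$, (4) gives $\mathbb E[X_i\mid K]\le1+H^2\rho^2$.

Rollouts in a group are dependent given $K$, but independent given their rewards. Let $a_c=\mathbb E[X_i\mid K,R_i=r_c]$. The weighted AM–GM inequality gives

$$\mathbb E\Big[\prod_{i\in\text{group}}X_i\,\Big|\,K\Big]=\prod_ca_c^{K_c}\le\Big(\sum_c\frac{K_c}Ga_c\Big)^G\le(1+H^2\rho^2)^G.$$

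Groups are independent, so $\mathbb Ee^{\Gamma(f^\circ,g)}\le e^{NH^2\rho^2}$. Thus $L=\max_g\Gamma(f^\circ,g)$ satisfies $\mathbb EL\le\log m+NH^2\rho^2$. Antisymmetry of $S$ and the definition of $\widehat f$ give

$$2\zeta\sum_i\Phi\big(W^{\widehat f,i}-W^{f^\circ,i}\big)=\Gamma(\widehat f,f^\circ)+\Gamma(f^\circ,\widehat f)\le2L.$$

Since $\ell\le\kappa\Phi$, the risk for the target $W$ is $\lesssim\kappa(\log m/N+H^2\rho^2)$. It is also at most $\kappa$. This proves the first upper bound.

For the second, fix a prompt. Let $Q$ be the joint law of the counts and one rollout, and let $P$ be the product of these two marginals. The value process is $V$ under $P$ and $W$ under $Q$. On $\{R=r_c\}$ we have $Q/P=K_c/(Gp_c)$. Hence

$$h^2(P,Q)\le\mathbb E_P(Q/P-1)^2=\sum_{c:\,p_c>0}\frac{1-p_c}G\le\frac{C-1}G.$$

By (5), $\mathbb E\,\ell(W-V)\lesssim\kappa C/G$. Combining this with the first bound completes the proof. $\square$

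### A.5 Proof of Theorem 1: Lower Bounds

A martingale that nearly attains (2) may do so through rare, very large values. We first show that a bounded one is just as good.

**Lemma 1.** *If $P(\|M\|>b)\le1/8$ for every martingale with $|M_t|\le1$, then $\sqrt\kappa\le108\,b$.*

*Proof.* Rescale so that $b=1$. By stopping, the hypothesis also holds for $\max_t\|M^t\|$. A single jump shows that $\|\mathbf 1_{\ge t}\|\le1$.

Take any $M$ with $\mathbb EM_H^2=1$ and increments $d_t$. Let $d_t^*=\max_{u\le t}|d_u|$, with $d_0^*=0$, so that $\mathbb E(d_H^*)^2\le1$. Following Davis, set

$$z_t=d_t\mathbf 1\{|d_t|>2d^*_{t-1}\},\qquad d_t''=z_t-\mathbb E_{t-1}z_t,\qquad d_t'=d_t-d_t''.$$

Let $M'$ and $M''$ be the corresponding martingales. Then $|d'_t|\le4d^*_{t-1}$. Also $|z_t|\le2(d_t^*-d_{t-1}^*)$, so $\sum_t|z_t|\le2d_H^*$.

The dual form of Doob's inequality states that $\|\sum_t\mathbb E_{t-1}|z_t|\|_{L^2}\le2\|\sum_t|z_t|\|_{L^2}$. Thus $\sum_t|d_t''|$ has $L^2$ norm at most $6$. This sum bounds both $\|M''\|$ and $\max_t|M_t''|$. It follows that $Y=\max\{\max_t|M'_t|,\,4d_H^*\}$ satisfies $\mathbb EY^2\le8^2+4^2=80$.

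Put $X=\max_t\|(M')^t\|$ and fix $y>0$. Let $\sigma$ be the first time that $\|(M')^t\|>y$. Let $\tau$ be the first time that $\max\{|M_t'|,4d_t^*\}>y/4$. Either time may be infinite. The martingale

$$L_t=M'_{t\wedge\tau}-M'_{t\wedge\tau\wedge\sigma}$$

is bounded by $3y/4$. On $\{X>2y,\ Y\le y/4\}$ we have $\tau=\infty$ and $\|(M')^\sigma\|\le5y/4$, so $\max_t\|L^t\|>3y/4$. Applying the hypothesis conditionally on the history at $\sigma$ gives

$$P(X>2y)\le\tfrac18P(X>y)+P(Y>y/4).$$

Integrating against $2y\,dy$ yields $\mathbb EX^2\le128\,\mathbb EY^2\le102^2$. So $\|M\|$ has $L^2$ norm at most $108$. $\square$

**Lemma 2.** *There is a martingale with $|M_t|\le1$ that has the following property. For every $\phi\in C^2[-1,1]$ with $\sup|\phi''|\le|\phi'(0)|/6000$,*

$$P\Big(\big\|(\phi(M_t))_{t\le H}\big\|\ge\frac{|\phi'(0)|\sqrt\kappa}{220}\Big)\ge\frac1{32}.$$

*Proof.* Lemma 1 provides a martingale bounded by one with $P(\|M\|>\sqrt\kappa/110)>1/8$. Multiply it by an independent fair sign.

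Let $a=\phi'(0)$, which we may assume is nonzero. Write the odd part of $\phi$ as $ay+\psi(y)$. Then $\psi(0)=0$, and $|\psi'|,|\psi''|\le|a|/6000$. By Taylor's formula, $\psi(M_t)$ is the martingale $\sum_{u\le t}\psi'(M_{u-1})d_u$ plus a path whose total variation is at most $\frac12\sup|\psi''|\sum_ud_u^2$. By (2) and (8),

$$\mathbb E\|\psi(M)\|\le|a|\sqrt\kappa/4000.$$

Markov's inequality gives $P(\|\psi(M)\|>|a|\sqrt\kappa/220)\le1/16$. Hence, with probability at least $1/16$, the path $(\phi(M)-\phi(-M))/2$ has seminorm at least $|a|\sqrt\kappa/220$. On that event the same is true of $\phi(M)$ or of $\phi(-M)$, and these two paths have the same law. $\square$

We use the following two-point bound. Suppose two data laws are within total variation $\beta/2$. Suppose their targets differ in seminorm by at least $\gamma\sqrt\kappa$, with $\gamma\le1$, on an event of probability at least $\beta$ under the first law. On that event, any prediction has loss at least $\gamma^2\kappa/4$ for one of the two targets. The laws share mass at least $\beta/2$ there, so the two risks sum to at least $\beta\gamma^2\kappa/8$.

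Below, $M$ is the martingale of Lemma 2, and $c_0$ is a sufficiently small universal constant.

*The evidence term.* Let $d=\lfloor\log_2m\rfloor$ and $\varepsilon^2=c_0\min\{1,d/N\}$. On every prompt, the state $s_t$ shows a uniform index $J\in\{1,\dots,d\}$ and an independent path $M_1,\dots,M_t$. For a hidden vector $\theta\in\{0,1\}^d$, the reward is Bernoulli with mean $\frac12+\varepsilon\theta_JM_H$. Every prior is $1/2$, and these tasks have at most $2^d\le m$ evidence functions.

Draw $\theta$ uniformly and fix a rollout. Condition on its index being $j$ and on all bits other than $\theta_j$. The KL divergence of the data law for $\theta_j=1$ from that for $\theta_j=0$ is at most $4\varepsilon^2(1+N/d)\le8c_0$. By Pinsker's inequality, their total variation is at most $1/192$.

The two targets differ by $(\phi(M_t))_t$. For $V$, we have $\phi(y)=\varepsilon y$. For $W$, with $q$ the group's success fraction,

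$$\phi(y)=\frac{4q(1-q)\varepsilon y}{1+2(2q-1)\varepsilon y}.$$

In both cases $\sup|\phi''|\lesssim\varepsilon|\phi'(0)|$, so Lemma 2 applies.

When $\theta_j=0$, the fraction $q$ is independent of this rollout's path, and $Gq$ is $\mathrm{Binomial}(G,\frac12)$. Since $\mathbb E\,q(1-q)\ge1/8$ and $q(1-q)\le1/4$, we have $P(q(1-q)\ge1/16)\ge1/3$. So with probability at least $1/96$, the targets differ by $\gtrsim\varepsilon\sqrt\kappa$. Apply the two-point bound, then average over the conditioning and over rollouts. This gives

$$\mathfrak R_W,\ \mathfrak R_V\gtrsim\kappa\min\{1,\log m/N\}.$$

*The prior term.* Let $k=\lfloor C/2\rfloor$. For $0\le j<k$, pair the low level $r_j$ with the high level $r_{j+\lceil C/2\rceil}$. Each pair has the same gap $g\in[\frac12,1]$. Fix a small universal $\varepsilon>0$.

Given a reward in pair $j$, the states show $j$ and reveal a path $M$ step by step. The path has its original law under the low level. Under the high level it has density $1+\varepsilon M_H$ with respect to that law. This specifies one evidence function for all priors.

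Use $n$ distinct prompts, each with its own independent uniform vector $\theta\in\{0,1\}^k$. A pair is chosen uniformly, and the high level of pair $j$ has conditional probability $\frac14+\alpha\theta_j$. Here $\alpha^2=c_0\min\{1,k/G\}$.

Fix a rollout. Condition on its pair being $j$ and on all bits except $\theta_j$ of its prompt. The other groups carry no information about this bit. The KL divergence between the two data laws is therefore at most $\frac{16}3\alpha^2(1+G/k)\le11c_0$, and their total variation is at most $1/128$.

By Bayes' rule, the true values differ by $(\phi(M_t))_t$, where

$$\phi(y)=\frac{g\alpha(1+\varepsilon y)}{(1+\frac14\varepsilon y)\big(1+(\frac14+\alpha)\varepsilon y\big)}.$$

Here $\phi'(0)=g\alpha\varepsilon(\frac12-\alpha)$ and $\sup|\phi''|\lesssim\alpha\varepsilon^2$, so Lemma 2 applies. When $\theta_j=0$, the path has density at least $1/2$ with respect to its original law. The targets therefore differ by $\gtrsim\alpha\sqrt\kappa$ with probability at least $1/64$. The two-point bound gives

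$$\mathfrak R_V\gtrsim\kappa\min\{1,C/G\}.$$

The larger of the two lower bounds is at least half their sum. This completes the proof of Theorem 1. $\square$

### A.6 Proof of Theorem 2

*Proof.* Let $f^\circ\in\mathcal F$ be within $\rho$ of the reference evidence $\Delta^0$. Condition on the history up to the choice of $(x_j,\pi_j)$. Let $Q$ be the law of the counts and one rollout in round $j$. Define $P$ by keeping the law of $(K,R)$ and drawing the states from $\mu_c^{\pi_0}$ when $R=r_c$.

Then $h^2(P,Q)=D_j$, and the value process under $P$ is $W^{\Delta^0}$. As in A.4, Proposition 3 applies with $u=W^{\Delta^0}$, $v=W^{f^\circ}$ and $\delta=H\rho$. Concavity of the logarithm and (10) give

$$\mathbb E\log\frac{\nu_{j+1}(f^\circ)}{\nu_j(f^\circ)}\ge\zeta\sum_g\nu_j(g)\,\mathbb E_Q\Phi(W^g-W^{f^\circ})-34D_j-H^2\rho^2.$$

The logarithms on the left sum to at most $\log m$. The critic $f_j$ is conditionally independent of the group, so

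$$\zeta\sum_j\mathbb E\,\Phi(W^{f_j}-W^{f^\circ})\le\log m+34\sum_j\mathbb ED_j+nH^2\rho^2.$$

By (5), $2\zeta\,\mathbb E_Q\Phi(W^{\pi_j}-W^{f^\circ})\le34D_j+H^2\rho^2$. The claim follows from $\ell\le\kappa\Phi$ and $\ell(e+e')\le2\ell(e)+2\ell(e')$. $\square$

### A.7 Proof of Corollary 1

*Proof.* Call $M_1=\dots=M_H=\pm1$, with a fair sign, the constant martingale.

*Worst prefix.* Doob's inequality gives $\kappa\le4$, and the constant martingale gives $\kappa\ge1$.

*Worst segmentation.* We use three published results.

1. By Skorokhod embedding, $(M_t)$ has the law of $(B_{\tau_t})$ for a Brownian motion $B$ and increasing stopping times with $\mathbb E\tau_H=\mathbb EM_H^2$.
2. Let $\psi(y)=y^2/\log\log(e^e+1/y)$, with $\psi(0)=0$. On any bounded interval, the supremum over partitions of $\sum_j\psi(|B_{t_{j+1}}-B_{t_j}|)$ is almost surely finite (Taylor, 1972).
3. For a simple random walk of $H$ steps, the maximum over partitions of the sum of squared increments is almost surely asymptotic to $2H\log\log H$ (Lewko & Lewko, 2015).

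Let $|M_t|\le1$. By the first two results there is a universal $A$ such that, with probability at least $7/8$, we have $\tau_H\le16$ and the supremum in the second result over $[0,16]$ is at most $A$.

On this event, consider any segmentation. Its last segment contributes at most $1$. The other increments of size below $H^{-1/2}$ contribute at most $1$ in total. The remaining increments contribute at most $A\log\log(e^e+\sqrt H)$. Lemma 1 then gives $\kappa\lesssim\log\log H$. The third result and Fatou's lemma give the reverse bound for large $H$, and $\kappa\ge1$ covers the remaining $H$.

*GAE.* For $e=M$, the $t$-th advantage error is

$$\sum_{u=t}^{H-1}\lambda^{u-t}(M_{u+1}-M_u)-\lambda^{H-t}M_H.$$

Put $\Lambda=\sum_{l=0}^H\lambda^{2l}\asymp\min\{H,1/(1-\lambda)\}$. Orthogonality gives $\kappa\le4\Lambda$, and the constant martingale gives $\kappa\ge\Lambda/2$.

*All values.* We have $\mathbb EM_t^2\le\mathbb EM_H^2$, with equality for the constant martingale.

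*Total absolute credit.* Cauchy–Schwarz gives $\kappa\le2(H+1)$, and a simple random walk gives $\kappa\ge H$. $\square$

### A.8 Proof of Proposition 4

*Proof.* Let the first state show a fair sign $\xi$, and let $R$ be an independent fair bit. The true critic predicts $1/2$ on every pair with one success and one failure. Let the second critic predict $\frac12+\xi a_t$ on such pairs, where

$$a_t=\varepsilon:=\frac1{16\sqrt n}\quad(t<H),\qquad a_H=\min\{\varepsilon\sqrt H,\tfrac14\}.$$

Pairs with equal rewards contribute no loss. Condition on there being $k\ge1$ mixed pairs. Let $Z$ be the sum of $\xi(2R-1)$ over their rollouts, which is a sum of $2k$ independent fair signs. When $Z\ge0$, the total cross-entropy of the second critic minus that of the true critic is

$$\sum_{t=1}^H\big[-k\log(1-4a_t^2)-Z\operatorname{artanh}(2a_t)\big]\le6k\sum_ta_t^2-2Z\sum_ta_t\le12kH\varepsilon^2-2ZH\varepsilon.$$

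This is negative when $Z>\sqrt k/2$. Since $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, the Paley–Zygmund inequality and symmetry show that this event has probability at least $1/8$.

On this event the wrong critic is selected, and its worst-prefix loss is $a_H^2$ on a fraction $k/n$ of the batch. As $\mathbb E[k/n]=1/2$, the risk is at least $a_H^2/16\gtrsim\min\{1,H/n\}$. The bound for the tournament follows from Theorem 1 and Corollary 1. $\square$
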